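# Longest Paths and Asymptotically Optimal Schedules in Acyclic Periodic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of uniform recurrences with an acyclic periodic graph can be evaluated in parallel on the dilate $N\Omega$ of a convex body. The time $T(N)$ required is the length of a longest path. It is known to be of order $N^k$, where $k$ is the depth of the decomposition tree built in testing for cycles. We study the leading constant. We show that $T(N)/N^k$ converges at a polynomial rate to the value $\tau$ of an infinite-dimensional linear program, and that polynomial schedules come arbitrarily close to this value. If $\Omega$ is a rational polytope, $\tau$ can be computed to any accuracy. If, in addition, the dependence graph is strongly connected and has depth one or dimension at most two, $\tau$ is rational. In contrast, a system of three recurrences on the three-dimensional cube has $\tau=\pi^2/6-1/2$. On the four-dimensional cube, already at depth two, it is undecidable whether a given affine schedule is asymptotically optimal.

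## 1. Introduction

A digraph $G=(V,E,f)$ with $f:E\to Z^d$, called a *dependence graph*, generates a *periodic graph* $G^*$ on $Z^d\times V$. Each edge $e=(a,b)$ of $G$ gives an edge from $(z,a)$ to $(z+f(e),b)$ for every $z$. We consider the following question.

**Problem 1.1** Suppose $G^*$ is acyclic and $\Omega\subset R^d$ is a convex body. Let $T(N)$ be the length of a longest path of $G^*$ that stays in $N\Omega$. Determine $T(N)$ to within a factor of $1+o(1)$.

When $G$ describes a system of uniform recurrences, $T(N)$ is the time needed to evaluate the system on $N\Omega$ with unlimited parallelism. Karp, Miller and Winograd [10] introduced such systems and tested them for cycles by decomposing $G$ recursively. Cohen and Megiddo [4] computed the *decomposition tree*, with a separating vector at each node, in strongly polynomial time for fixed $d$. The separating vectors form the scheduling matrices of Roychowdhury and Kailath [11] (see [4, Section 6.1]). Problem 1.1 asks how much time such schedules waste, and what must replace them if almost none is to be wasted.

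Darte and Vivien [6] proved that $T(N)=\Theta(N^k)$, where $k$ is the depth of the tree. The constant is understood in the linear case. For a single recurrence on a sufficiently fat convex domain, Darte, Khachiyan and Robert [5] showed that the best linear schedule is asymptotically optimal. For vector addition systems with states, Brázdil et al. [3] obtained the leading constant by linear programming when the system is strongly connected and terminates in linear time. For higher degrees, [3] and Zuleger [13] determine only the exponent. Polynomial schedules have been proposed, for example by Feautrier [8]. We know of no earlier general result on the constant for $k\ge2$, including its existence.

We prove the following, assuming throughout that $G$ has a cycle (otherwise $T$ is bounded).

i. $T(N)=\tau N^k+O(N^{k-1/(2k+3)})$ for some $\tau>0$. For every $\delta>0$, a polynomial schedule takes time at most $(1+\delta)T(N)$ for all large $N$. If $\Omega$ is a rational polytope, $\tau$ can be computed to any accuracy.

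ii. If $G$ is strongly connected, $\Omega$ is a rational polytope, and $k=1$ or $d\le2$, then $\tau$ is rational.

iii. On the cube $[0,N]^3$, the system
$$
\begin{aligned}
F_1(x,y,z)&=\psi_1\big(F_1(x-1,y-1,z+1),\,F_2(x,y,z-1),\,F_3(x,y,z-1)\big)\\
F_2(x,y,z)&=\psi_2\big(F_1(x,y,z-1),\,F_2(x-1,y+1,z-1),\,F_3(x,y,z-1)\big)\\
F_3(x,y,z)&=\psi_3\big(F_1(x,y,z-1),\,F_2(x,y,z-1),\,F_3(x+1,y,z)\big)
\end{aligned}\tag{1}
$$
has $T(N)\sim(\pi^2/6-1/2)N^2$.

iv. For $d=4$, $k=2$ and $\Omega=[0,1]^4$, it is undecidable whether a given affine schedule is asymptotically optimal. This holds even if every edge vector is a signed coordinate vector.

Section 2 recalls the decomposition, and Section 3 outlines the method. Section 4 proves (i), using smoothing lemmas that are deferred to Section 5. Section 6 proves (ii) and (iii), and Section 7 proves (iv). Section 8 gives a consequence for vector addition systems and some open questions.

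## 2. Preliminaries

Loops and parallel edges are allowed. Each edge has a positive integral *duration* $w(e)$, equal to 1 unless stated otherwise. The length of a path is its total duration. The set $\Omega$ is compact and convex with nonempty interior, $\Omega_r$ is its open $r$-neighborhood, and $N\ge1$ is real. Constants in $O(\cdot)$ depend only on $G$, $w$ and $\Omega$.

The *value* of a walk or circulation is its total $f$-weight. A *zero-circulation* is a circulation of value $0$, and its *active* edges are those with positive flow. Since $G^*$ is acyclic, the active edges of a nontrivial zero-circulation never form a connected graph [4, Proposition 4.1].

**Definition 2.1** A *schedule* on $D\subset R^d$ assigns real numbers $t_a(z)$ to $a\in V$ and $z\in D\cap Z^d$ so that
$$t_b(z+f(e))-t_a(z)\ge w(e)$$
for every edge $e=(a,b)$ with $z,\,z+f(e)\in D$. Its *makespan* is $\max t-\min t$.

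The least makespan on $N\Omega$ is $T(N)$. It is attained by the *free schedule*, in which $t_a(z)$ is the length of a longest path ending at $(z,a)$.

**Definition 2.2** Start with the edges that lie on cycles of $G$. In each strong component of the current graph, keep the edges that are active in some zero-circulation of that component, and repeat. Every component with an edge loses one, since otherwise it would carry a connected zero-circulation. Denote the successive edge sets by
$$E_k\supset E_{k-1}\supset\dots\supset E_1\supset E_0=\emptyset\qquad(E_1\neq\emptyset),$$
and put $E_{k+1}=E$.

i. The number $k$ is the *depth* of $G$. The *level* of an edge is the least $j$ for which it belongs to $E_j$.

ii. For $0\le j\le k$, a *$j$-block* is a strong component of $(V,E_j)$, possibly a vertex without edges. Every edge of $E_j$ lies in a $j$-block.

iii. For a $j$-block $H$ with $j\ge1$, let $L_H$ be the span of the values of the cycles in $H\cap E_{j-1}$. For a 0-block, $L_H=\{0\}$.

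The blocks with edges are the nodes of the decomposition tree, and $L_H$ is the space $\mathrm{ORTH}(H)$ of [4]. We need the following standard facts.

**Proposition 2.3** *Let $H$ be a $j$-block, $1\le j\le k$.*

*i. Every $v\in L_H$ is a combination of values of simple cycles in $H\cap E_{j-1}$ with nonnegative coefficients of size $O(|v|)$.*

*ii. There are vectors $p_j(a)$, $a\in H$, such that $f_j(e):=f(e)+p_j(a)-p_j(b)$ lies in $L_H$ for every $e=(a,b)\in H\cap E_{j-1}$.*

*iii. There are a vector $\lambda_H\perp L_H$ and numbers $q_j(a)$, constant on $(j-1)$-blocks, such that $\lambda_H\cdot f_j(e)+q_j(b)-q_j(a)\ge1$ for every edge $e=(a,b)$ of $H$ of level $j$.*

**Proof:** Let $y$ be a zero-circulation whose active edges are exactly $H\cap E_{j-1}$. For a cycle $C$ in this set and small $\eta>0$, decompose $y-\eta C$ into simple cycles. This expresses the negative of the value of $C$ as a nonnegative combination of cycle values. Hence a basis of $L_H$ and its negatives can all be so expressed, which gives (i).

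For (ii), choose a root in each $(j-1)$-block, and let $p_j(a)$ be the value of a simple path in that block from the root to $a$. Then $f_j(e)$ is the difference of the values of two closed walks in the block.

For (iii), note that circulations have the same values under $f_j$ and $f$. For each edge of level $j$, Farkas' Lemma gives $(\lambda,q)$ for which the stated expression is at least 1 on that edge and nonnegative on all of $H$. Add these solutions. The $y$-weighted sum of the expression is zero, so the expression vanishes on $H\cap E_{j-1}$. Summing around cycles gives $\lambda_H\perp L_H$. By (ii), $q_j$ is then constant on $(j-1)$-blocks. ∎

We put $p_0=0$. The proof gives $p_j=0$ whenever the $(j-1)$-blocks are single vertices, so $f_1=f$. By (iii), the cycle values of a block with edges span a space strictly larger than $L_H$. Thus $k\le d$.

## 3. An overview

A good schedule has $k+1$ time scales. On average it spends time $O(N^{j-1})$ across an edge of level $j$. We therefore look for a schedule of the form $\sum_jN^jU_j(z/N)$, where the $j$th term is exactly unchanged along edges of level below $j$. To leading order, each edge then imposes a linear inequality on $\nabla U_j$ and $U_{j-1}$ that does not involve $N$. This resembles the corrector expansions of periodic homogenization (see Evans [7]), where smoothing by convolution is also a familiar tool.

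The main step is to show that this form loses nothing. We smooth the free schedule and separate its scales one at a time, going down the decomposition tree. At each node, the schedule increases along every cycle. Since cycle values generate $L_H$ as a cone, the smoothed schedule is almost constant along $L_H$. We subtract a function that is exactly constant along $L_H$, and the remainder is smaller by a factor of order $N$. The pieces obtained at one value of $N$ can be reassembled at any other, which yields convergence.

At depth two, a path makes $O(N)$ long moves, each within a slice of the domain. Choosing these moves well is a mean-payoff problem for a point moving in the slice. For system (1), the best orbit zigzags in a rectangle, and the number of zigzags grows as the rectangle narrows. Summing over the slices produces $\sum1/n^2$. With one more dimension, the best orbit can be made to simulate a Turing machine.

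## 4. The limit and polynomial schedules

### 4.1. Profiles

**Definition 4.1** A *layered function* $U$ is a family of $C^2$ functions $U_{j,a}$ ($0\le j\le k$, $a\in V$) on a convex open set containing $\Omega$. The function $U_{j,a}$ must depend only on the $j$-block $H$ of $a$ and must be constant along $L_H$.

i. $\|U\|$ is the supremum of the absolute values of these functions and their derivatives of order at most two.

ii. For an edge $e=(a,b)$ of level $j$,
$$\Delta_eU=\nabla U_{j,a}\cdot f_j(e)+U_{j-1,b}-U_{j-1,a},$$
where the first term is omitted if $j=k+1$. Put $w_0(e)=w(e)$ if $j=1$, and $w_0(e)=0$ otherwise.

iii. $U$ is a *profile* if $\Delta_eU\ge w_0(e)$ on $\Omega$ for every $e\in E$.

iv. $\operatorname{osc}U$ is the maximum of $U_{k,a}(x)-U_{k,b}(x')$ over $a,b\in V$ and $x,x'\in\Omega$.

v. The *realization* of $U$ at scale $N$ is
$$U^{[N]}_a(z)=\sum_{j=0}^kN^j\,U_{j,a}\Big(\frac{z-p_j(a)}N\Big).$$

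**Theorem 4.2** *Let $\tau$ be the infimum of $\operatorname{osc}U$ over all profiles.*

*i. $0<\tau<\infty$ and $T(N)=\tau N^k+O(N^{k-1/(2k+3)})$.*

*ii. For every $\delta>0$ there is a profile $P$ consisting of polynomials such that, for all large $N$, $P^{[N]}$ is a schedule on $N\Omega$ of makespan at most $(1+\delta)T(N)$.*

*iii. Given $G$, $w$, a rational polytope $\Omega$ and a rational $\delta>0$, one can compute $\tau$ to within $\delta$.*

The proof uses four propositions. Fix a constant $C_0$ larger than $\sqrt d+|V|\max|f(e)|+\max|p_j(a)|$. Call $(\varepsilon,N)$ *admissible* if $0<\varepsilon\le1$ and $\varepsilon N\ge C_0$.

**Proposition 4.3** *Let $(\varepsilon,N)$ be admissible, and let $U$ be a layered function on $\Omega_\varepsilon$ with $\|U\|\le B$, where $B\ge1$. For every edge $e=(a,b)$ of level $j$ and every real point $z\in N\Omega$,*
$$U^{[N]}_b(z+f(e))-U^{[N]}_a(z)-w(e)=N^{j-1}\big(\Delta_eU(z/N)-w_0(e)+O(B/N)\big).$$
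*The values of $U^{[N]}$ on $N\Omega$ lie in an interval of length $N^k(\operatorname{osc}U+O(B/N))$.*

**Proof:** Consider the contribution of the $i$th term of the realization.

If $j\le i\le k$, then $a$ and $b$ lie in the same $i$-block $H$, and the two arguments differ by $f_i(e)/N$. For $i>j$ this vector is in $L_H$, so the contribution is zero. For $i=j$, Taylor's formula gives $N^{j-1}\nabla U_{j,a}(z/N)\cdot f_j(e)+O(BN^{j-2})$.

The term $i=j-1$ contributes $N^{j-1}(U_{j-1,b}-U_{j-1,a})(z/N)+O(BN^{j-2})$. The terms $i<j-1$ are $O(BN^{j-2})$, and so is $w(e)$ when $j\ge2$. The last assertion follows from $U_a^{[N]}(z)=N^kU_{k,a}(z/N)+O(BN^{k-1})$. ∎

The next two propositions recover the bound $T(N)=\Theta(N^k)$ of [6]. The first is the schedule given by the separating vectors, written as a profile.

**Proposition 4.4** *There is a layered function $U^0$, consisting of affine functions, with $\Delta_eU^0\ge w_0(e)+1$ on $\Omega$ for all $e$. Hence $T(N)=O(N^k)$.*

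**Proof:** Let $\lambda_{j,a}$ be the vector $\lambda_H$ of the $j$-block of $a$, with $\lambda_{0,a}=0$. Let $q_{k+1}$ number the $k$-blocks in topological order. Put
$$U^0_{j,a}(x)=K^j\lambda_{j,a}\cdot x+K^{j+1}q_{j+1}(a).$$
By Proposition 2.3, this is a layered function, and $\Delta_eU^0\ge K^j-O(K^{j-1})$ on $\Omega$ for an edge of level $j$. Take $K$ large and apply Proposition 4.3. ∎

**Proposition 4.5** $\liminf T(N)/N^k>0$.

**Proof:** Let $H$ be a $j$-block containing an edge of $E_1$. We claim that for every integer $R\ge1$, $H$ has a closed walk with at least $R^j$ edges, all of whose prefixes have value $O(R)$. For $j=1$, repeat a cycle $R$ times.

For $j>1$, take such a walk $W$ in a suitable $(j-1)$-block of $H$. Its value $v$ lies in $L_H$ and is $O(R)$. Express $-v$ as in Proposition 2.3(i), and round the coefficients down. Insert $W$, and the resulting numbers of copies of the cycles, into a fixed closed walk through all vertices of $H$. The new walk has value $O(1)$, and its prefixes have value $O(R)$. Repeating it $R$ times proves the claim.

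Take $j=k$ and $R=\lfloor\eta N\rfloor$ for a small constant $\eta>0$. The walk lifts to a walk of $G^*$ inside $N\Omega$, which is a path because $G^*$ is acyclic. ∎

**Proposition 4.6** *There is a constant $c$ such that, for every admissible $(\varepsilon,N)$, some layered function $U$ on $\Omega_\varepsilon$ satisfies*
$$\|U\|=O(\varepsilon^{-2k-2}),\qquad \operatorname{osc}U\le T((1+c\varepsilon)N)/N^k,$$
*and $\Delta_eU\ge w_0(e)-O(\varepsilon^{-2k-2}/N)$ on $\Omega$ for every edge $e$.*

**Proof:** See Section 5. ∎

### 4.2. Proof of Theorem 4.2

Write $\theta(N)=T(N)/N^k$, which is bounded by Proposition 4.4. Let $m$ be large, let $M,M'\ge m$, and put $\varepsilon=m^{-1/(2k+3)}$. Apply Proposition 4.6 with $N=M'/(1+c\varepsilon)$. Since $\varepsilon^{-2k-2}/m=\varepsilon$, we obtain $U$ with
$$\|U\|=O(\varepsilon m),\qquad\Delta_eU\ge w_0(e)-O(\varepsilon),\qquad\operatorname{osc}U\le\theta(M')+O(\varepsilon).$$

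Let $W=U+C\varepsilon U^0$, where $C$ is a constant. Once $m$ is so large that $C\varepsilon\le1$, the error term of Proposition 4.3 for $W$ at scale $M$ is $O(\varepsilon)$, with a constant independent of $C$. Also $\Delta_eW\ge w_0(e)+C\varepsilon-O(\varepsilon)$. So for a sufficiently large $C$, $W$ is a profile and $W^{[M]}$ is a schedule on $M\Omega$. It follows that
$$\theta(M)\le\theta(M')+O(\varepsilon)\qquad\text{and}\qquad\tau\le\theta(M')+O(\varepsilon).$$
The first inequality also holds with $M$ and $M'$ exchanged. Hence $\theta$ has a limit $\theta_\infty$, and $|\theta(m)-\theta_\infty|=O(m^{-1/(2k+3)})$. The second inequality gives $\tau\le\theta_\infty$.

Conversely, let $U$ be any profile and let $\eta>0$. Each $U_{j,a}$ is a $C^2$ function of the projection of $x$ on $L_H^\perp$. By the Weierstrass theorem for derivatives, it can be approximated uniformly on $\Omega$, together with its gradient, by a polynomial in this projection. Take sufficiently close approximations, one for each block, and add $\eta U^0$. The result is a polynomial profile $P$ with $\Delta_eP\ge w_0(e)+\eta/2$ and $\operatorname{osc}P\le\operatorname{osc}U+O(\eta)$.

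By Proposition 4.3, $P^{[N]}$ is a schedule for all large $N$, of makespan at most $(\operatorname{osc}P+o(1))N^k$. Thus $\theta_\infty\le\tau$. Together with Proposition 4.5, this proves (i) and (ii).

All constants in the error bound, including those of Section 5, can be computed by arithmetic and linear programming from $G$, $w$, an inscribed and a circumscribed ball of $\Omega$, and a fixed smoothing kernel. For integral $N$, $T(N)$ is the length of a longest path in an explicit finite acyclic graph. This proves (iii). ∎

## 5. Smoothing lemmas

Fix an admissible pair $(\varepsilon,N)$. Take a fixed $C^2$ probability density supported in the open unit ball, and let $\varphi$ be its rescaling to radius $\varepsilon N$. If $u$ is measurable and $|u|\le S$ on $N\Omega_r$, then $u*\varphi$ is defined on $N\Omega_{r-\varepsilon}$. Its derivatives of order $i\le2$ are $O(S/(\varepsilon N)^i)$.

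A family $u=(u_a)_{a\in V}$ is *monotone on $E_j$* if $u_b(z+f(e))\ge u_a(z)$ for every $e=(a,b)\in E_j$, whenever both real points are in its domain. Convolution with $\varphi$ preserves these inequalities. It also preserves the stronger ones with $w(e)$ added on the right.

**Proposition 5.1** *Let $1\le j\le k$ and $r=(4j+3)\varepsilon$. Let $u$ be a measurable family on $N\Omega_r$, monotone on $E_j$, with $|u|\le S$. Put $\bar u=u*\varphi*\varphi$. Then each $j$-block $H$ has a measurable function $Y_H$ on $N\Omega_{r-3\varepsilon}+L_H$, constant along $L_H$ and with values between $\inf u$ and $\sup u$, such that*
$$\bar u_a(z)-Y_H(z-p_j(a))=O\Big(\frac S{\varepsilon^2N}\Big)\qquad(a\in H,\ z\in N\Omega_{r-4\varepsilon}).$$

**Proof:** Put $v=u*\varphi$. For $a,b\in H$, let $h$ be the value of a simple path from $a$ to $b$ in $H$. On $N\Omega_{r-2\varepsilon}$ we have
$$v_a(z)\le v_b(z+h)\le v_b(z)+O(S/(\varepsilon N)).$$
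By symmetry, $v_a-v_b=O(S/(\varepsilon N))$. Convolving this difference gives, on $N\Omega_{r-3\varepsilon}$,
$$\bar u_a-\bar u_b=O\big(S/(\varepsilon N)\big),\qquad\nabla\bar u_a-\nabla\bar u_b=O\big(S/(\varepsilon N)^2\big).\tag{2}$$

Fix a vertex $o\in H$. If a simple cycle of $H$ through $b$ has value $h$, then $\bar u_b(z+h)\ge\bar u_b(z)$. Taylor's formula and (2) give
$$\nabla\bar u_o\cdot h\ge-O\big(S/(\varepsilon N)^2\big)\qquad\text{on }N\Omega_{r-3\varepsilon}.$$
By Proposition 2.3(i), the same inequality holds for every unit vector $h\in L_H$. Applying it to $h$ and $-h$ bounds the derivative in absolute value.

Each fiber $(z+L_H)\cap N\Omega_{r-3\varepsilon}$ is convex and has diameter $O(N)$. So $\bar u_o$ varies on it by $O(S/(\varepsilon^2N))$. Let $Y_H(z)$ be the supremum of $\bar u_o$ on this fiber. This function is lower semicontinuous, hence measurable. Finally, $\bar u_a(z)-\bar u_o(z-p_j(a))=O(S/(\varepsilon N))$ by (2) and the gradient bound. ∎

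**Proof of Proposition 4.6:** Suppose $\Omega$ contains a ball of radius $\varrho$. Put $c=(4k+5)/\varrho$ and $N'=(1+c\varepsilon)N$. Since $N'\Omega=N\Omega+c\varepsilon N\Omega$, an integral translate of $N'\Omega$ contains $N\Omega_{(4k+4)\varepsilon}$. Let $t$ be the free schedule on this translate. Define $u_a(z)=t_a(\lfloor z\rfloor)$ on $N\Omega_{(4k+3)\varepsilon}$, rounding each coordinate down. Then $0\le u\le T(N')=O(N^k)$, and
$$u_b(z+f(e))-u_a(z)\ge w(e)\tag{3}$$
for all edges $e=(a,b)$, whenever both points are in the domain.

For $j=k,k-1,\dots,0$ we construct an identity on $N\Omega_{(4j+3)\varepsilon}$ of the form
$$\big(u_a*\varphi^{*2(k-j)}\big)(z)=\sum_{i>j}Y_{i,a}(z-p_i(a))+u^{(j)}_a(z),\tag{4}$$
with the following properties. The function $Y_{i,a}$ depends only on the $i$-block $H$ of $a$. It is defined on $N\Omega_{(4j+4)\varepsilon}+L_H$, is constant along $L_H$, and is $O(\varepsilon^{-2(k-i)}N^i)$. The remainder $u^{(j)}$ is $O(\varepsilon^{-2(k-j)}N^j)$.

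For $j=k$, take $u^{(k)}=u$. Suppose (4) holds for some $j\ge1$. The sum is unchanged along the edges of $E_j$, by Proposition 2.3(ii). Hence $u^{(j)}$ is monotone on $E_j$. Convolve (4) twice with $\varphi$. This preserves the bounds and the invariance of the $Y_{i,a}$. Proposition 5.1 splits the last term into a new function $Y_{j,a}$ and a remainder $u^{(j-1)}$ of the required size. This gives (4) for $j-1$.

When $j=0$, put $Y_{0,a}=u_a^{(0)}$ and define
$$U_{i,a}(x)=N^{-i}\,(Y_{i,a}*\varphi)(Nx)\qquad(0\le i\le k).$$
This is a layered function on $\Omega_{2\varepsilon}$ with $\|U\|=O(\varepsilon^{-2k-2})$. The functions $Y_{k,a}$ take values in $[0,T(N')]$, so $\operatorname{osc}U\le T(N')/N^k$. On $N\Omega_\varepsilon$, the realization $U^{[N]}$ equals $u*\varphi^{*(2k+1)}$ and therefore satisfies (3). Proposition 4.3 now gives the bound on $\Delta_eU$. ∎

## 6. Evaluating the constant

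### 6.1. The rational cases

Part (i) of the next proposition is the known linear case (compare [3, 5]).

**Proposition 6.1** *Suppose $G$ is strongly connected.*

*i. If $k=1$ and $\Omega$ is a rational polytope, then $\tau$ is rational.*

*ii. If $d=k=2$, then $\tau=\kappa\cdot\operatorname{area}(\Omega)$, where $\kappa$ is a rational number independent of $\Omega$.*

**Proof:** (i) Let $Q$ be the polyhedron of vectors $\lambda$ for which some $q$ satisfies $\lambda\cdot f(e)+q(b)-q(a)\ge w(e)$ for all $e=(a,b)$. Affine profiles give $\tau\le\min_{\lambda\in Q}\max_{v\in\Omega-\Omega}\lambda\cdot v$. For any profile, $\nabla U_1\in Q$ on $\Omega$. The mean value theorem then gives $\operatorname{osc}U\ge\max_v\inf_\lambda\lambda\cdot v$. By linear programming duality, the two bounds are equal and rational.

(ii) Here $L_G$ is a rational line. After a unimodular change of coordinates, it is the $x$-axis, and $\lambda_G$ points along the positive $y$-axis. Superscripts will denote coordinates. In a 1-block $H$ with edges, the cycle values $(h,0)$ all have $h$ of one sign $s_H$. Let $\mu_H$ be the largest ratio of duration to $|h|$ over the simple cycles of $H$.

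Let $\kappa$ be the minimum of $\gamma$ in the following linear program, where $\alpha$ and $\beta$ are constant on 1-blocks:
$$
\begin{aligned}
&\gamma f_2^y(e)+\alpha_b-\alpha_a\ge0,\quad\gamma f_2^y(e)+\beta_b-\beta_a\ge0&&(e=(a,b)\text{ of level }2),\\
&s_H(\beta_H-\alpha_H)\ge\mu_H&&(H\text{ a 1-block with edges}).
\end{aligned}
$$
Summing around a cycle through an edge of level 2 shows that every feasible $\gamma$ is nonnegative.

Let $U$ be a profile, so that $U_2=g(y)$. Summing its inequalities around cycles of $H$ gives $s_H\partial_xU_{1,H}\ge\mu_H$. Consider a horizontal chord of $\Omega$ of length $l(y)>0$. The number $g'(y)$ and the values of $U_1$ at the left and right ends, all divided by $l(y)$, form a feasible solution. So $g'\ge\kappa l$, and $\tau\ge\kappa\operatorname{area}(\Omega)$.

Conversely, take an optimal solution. Choose polynomials with $x_-(y)\le x\le x_+(y)$ on $\Omega$ that closely approximate the ends of the chords. Put
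$$g'=\kappa(x_+-x_-),\qquad U_{1,H}=\alpha_H(x_+-x)+\beta_H(x-x_-).$$
The inequalities of level 2 hold on $\Omega$. By the conditions on its cycles, each 1-block $H$ has potentials $q',q''$ with
$$(\beta_H-\alpha_H)f^x(e)+q'(b)-q'(a)\ge w(e),\qquad f^y(e)+q''(b)-q''(a)=0$$
on its edges. Taking $U_{0,a}=q'(a)+q''(a)\,\partial_yU_{1,H}$ completes a profile. Its oscillation is $\kappa\int(x_+-x_-)$, taken over the projection of $\Omega$, which is arbitrarily close to $\kappa\operatorname{area}(\Omega)$. ∎

Since $k\le d$, this proves statement (ii) of the Introduction.

### 6.2. Switching graphs

**Definition 6.2** Let $\ell$ be a nonzero integral linear form. In a *switching graph* for $\ell$, each vertex $a$ has exactly one loop, with a vector $f_a\ne0$ in $\ker\ell$ and a duration $w_a$. Every other edge, called a *switch*, has duration 1 and $\ell(f(e))=1$.

A *run* in a convex set $F$ consists of vertices $a_0,a_1,\dots$, each joined to the next by a switch, and points $x_0,x_1,\ldots\in F$ with $x_{i+1}=x_i+s_if_{a_i}$ for real $s_i\ge0$. The $i$th move has *reward* $w_{a_i}s_i$. The *mean reward* of an infinite run is the upper limit of the average reward per move.

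The periodic graph of a switching graph is acyclic.

**Proposition 6.3** *Let $G$ be a strongly connected switching graph whose loop vectors generate $\ker\ell$ as a cone. Then $k=2$. Suppose $\rho$ is continuous and, for every $t$ interior to $\ell(\Omega)$, the slice $\Omega\cap\{\ell=t\}$ has a run of mean reward at least $\rho(t)$. Then $\tau\ge\int_{\ell(\Omega)}\rho(t)\,dt$.*

**Proof:** The edges active in zero-circulations are exactly the loops. So $k=2$, the 1-blocks are single vertices, and $L_G=\ker\ell$. A profile therefore has $U_2=g\circ\ell$. It satisfies $\nabla U_{1,a}\cdot f_a\ge w_a$ for each loop, and $g'\circ\ell+U_{1,b}-U_{1,a}\ge0$ for each switch. Along a run in the slice at $t$,
$$w_{a_i}s_i\le U_{1,a_i}(x_{i+1})-U_{1,a_i}(x_i)\le g'(t)+U_{1,a_{i+1}}(x_{i+1})-U_{1,a_i}(x_i).$$
Summing over $i$ shows that $g'(t)\ge\rho(t)$, since $U_1$ is bounded on $\Omega$. Hence $\operatorname{osc}U\ge\int\rho$. ∎

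### 6.3. A transcendental constant

System (1) is a switching graph for $\ell=y+z$. Its vertices $1,2,3$ have loops $(1,1,-1)$, $(1,-1,1)$ and $(-1,0,0)$. Every ordered pair of distinct vertices has a switch with vector $(0,0,1)$. The loop vectors span $\ker\ell$ and sum to zero with weights $1,1,2$, so Proposition 6.3 applies.

**Theorem 6.4** *For system (1) and $\Omega=[0,1]^3$, we have $k=2$ and $\tau=\pi^2/6-1/2$.*

**Proof:** For $0\le h\le1$ put
$$\rho(h)=\max_{n\ge1}\frac{2\min(1,nh)}{n+1},$$
where $n$ is an integer. This function is nondecreasing and Lipschitz. We first show that $\tau=2\int_0^1\rho$.

In the coordinates $(x,y)$, the slice at $t\in(0,2)$ is a rectangle of width 1 and height $h=\min(t,2-t)$. Start at a left corner. Make $n$ diagonal moves of horizontal length $\min(h,1/n)$, alternating between vertices 1 and 2. Return to the left side using vertex 3, and repeat, continuing the alternation. Every $n+1$ moves earn $2\min(1,nh)$. Proposition 6.3 gives $\tau\ge2\int_0^1\rho$.

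For the upper bound, consider a path in $[0,N]^3$. Its switches cut it into *visits*, at most one for each value of $\ell$. Let $S$ be the number of loop steps at vertices 1 and 2. These steps increase $x$ by one, loop steps at vertex 3 decrease it by one, and switches preserve it. So the path has length at most $2S+3N$.

Divide the values $0,\dots,2N$ of $\ell$ into intervals $I$ of about $\sqrt N$ values each. Let $h_IN$ be the maximum of $\min(\ell,2N-\ell)$ on $I$. Within $I$, a maximal group of $n$ consecutive visits to vertices 1 and 2 contains at most
$$N\min(1,nh_I)\le N(n+1)\rho(h_I)/2$$
loop steps. The groups are separated by visits to vertex 3, so the numbers $n+1$ sum to at most $|I|+1$. Therefore
$$2S\le N\sum_I(|I|+1)\rho(h_I)=2N^2\int_0^1\rho+o(N^2).$$

It remains to integrate. On $[\frac1{n+1},\frac1n]$ we have $\rho(h)=\max\{\frac2{n+2},\frac{2nh}{n+1}\}$. The two expressions agree at $h=\frac{n+1}{n(n+2)}$. The integral over this interval is
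$$\frac2{n(n+1)(n+2)}+\frac1{n(n+1)(n+2)^2}.$$
The first terms sum to $1/2$. The second term equals
$$\frac1{4n}-\frac1{n+1}+\frac3{4(n+2)}+\frac1{2(n+2)^2},$$
and these sum to $-\frac18+\frac12\big(\frac{\pi^2}6-\frac54\big)$. Thus $\int_0^1\rho=\pi^2/12-1/4$. ∎

By Proposition 6.1, no strongly connected example on a rational polytope has an irrational constant in smaller dimension or at smaller depth.

**Corollary 6.5** *Consider system (1) on the cube $[0,N]^3$, with $N$ integral.*

*i. Suppose each value $F_a(z)$ receives a vector time stamp that is a rational affine function of $(z,N)$, and the stamps increase lexicographically along edges. Then there is a $\delta>0$ such that at least $(\tau+\delta)N^2$ distinct stamps occur for all large $N$.*

*ii. For each $D$, the infimum of $\operatorname{osc}P$ over polynomial profiles of degree at most $D$ is strictly greater than $\tau$.*

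**Proof:** (i) After clearing denominators, the set of stamps is defined by a Presburger formula with parameter $N$. The size of such a finite set is, for large $N$, a quasi-polynomial with rational coefficients [12]. It is at least $T(N)$, and $\tau$ is irrational.

(ii) The infimum is at least $\tau$. If finite, it is algebraic by the Tarski–Seidenberg theorem, whereas $\tau$ is transcendental. ∎

Thus any fixed scheduling matrices lose a constant factor on this system, even when empty time steps are skipped. Also, the degree in Theorem 4.2(ii) must grow as $\delta\to0$.

## 7. Undecidability

For $z\in R^4$ write $z'=(z_1,z_2,z_3)$, and let $o=(\frac12,\frac12,\frac12)$.

**Problem 7.1** The input is a four-dimensional dependence graph of depth two, with $G^*$ acyclic, unit durations, and signed coordinate vectors on the edges. It comes with vectors $m_a\in\{-1,1\}^3$ such that
$$t_a(z)=(N+1)z_4+m_a\cdot(z'-No)\tag{5}$$
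is a schedule on $[0,N]^4$ for every $N$. This schedule has makespan $N^2+O(N)$. Decide whether it is asymptotically optimal, that is, whether $\tau=1$.

**Theorem 7.2** *Problem 7.1 is undecidable.*

A Turing machine is *immortal* if it runs forever from some state and some two-way infinite tape, with no restriction on the contents of the tape. Hooper [9] proved that immortality is undecidable. His theorem was applied to piecewise affine maps in [2], and stacks were simulated by piecewise straight trajectories in [1]. We use both ideas. The difference is that a periodic graph cannot test its position: every move is available throughout the interior. The tests must be enforced by optimality alone.

### 7.1. Perfect runs

Consider a switching graph for $\ell=z_4$ in which every switch has vector $(0,0,0,1)$. We regard its loop vectors as elements of $Z^3$. Suppose that there are sign vectors $m_a\in\{-1,1\}^3$ such that:

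i. each loop has duration $w_a=m_a\cdot f_a=\|f_a\|_1$;

ii. along each switch, exactly one sign changes.

Then (5) is a schedule. Define the *loss* of a switch $(a,b)$ at $x\in[0,1]^3$ to be $1+(m_b-m_a)\cdot(x-o)$. The loss is $2(1-x_i)$ if the $i$th sign changes from $+$ to $-$, and $2x_i$ if it changes from $-$ to $+$. A run in $[0,1]^3$ is *perfect* if all its losses are zero. As in a billiard, each sign then changes only at the corresponding wall.

The reward of a move from $x$ to $\tilde x$ at vertex $a$ is $m_a\cdot(\tilde x-x)$. Summation by parts gives, for a run with $n$ switches and $n+1$ moves,
$$\big|\,\text{total reward}-(n-\text{total loss})\,\big|\le3.\tag{6}$$

**Proposition 7.3** *If there is no infinite perfect run, then $\limsup T(N)/N^2<1$.*

**Proof:** Runs are sequences in a compact space, and being a perfect run is a closed condition. By a diagonal argument, there is an $R$ such that no run with $R$ switches is perfect. By compactness again, all runs with $R$ switches have total loss at least some $\delta\in(0,1]$.

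A path in $[0,N]^4$ has $n\le N$ switches. Dropping $z_4$ and dividing by $N$ turns it into a run. By (6), the path has length at most
$$N\big(n-\delta\lfloor n/R\rfloor+3\big)+n\le(1-\delta/R)N^2+O(N).$$
∎

### 7.2. The simulation

We keep two registers. When a run is on the wall $x_3=0$, register $i\in\{1,2\}$ holds the number $u=1-x_i$.

**Definition 7.4** Let $\alpha>0$ and $\beta<1$ be rational. Put $\sigma'=1-\beta$ and $\sigma=\alpha/\sigma'$. A *lap* for the map $u\mapsto\alpha u+\beta$ on register $i$ is a chain of four vertices joined by switches. In the coordinates $(x_i,x_3)$, their data are:

| vertex | signs | loop direction |
|---|---|---|
| first | $(+,+)$ | $(1,\sigma)$ |
| second | $(-,+)$ | $(-\sigma',1)$ |
| third | $(-,-)$ | $(-1,-1)$ |
| fourth | $(+,-)$ | $(1,-1)$ |

The other register has sign $+$ and direction $0$. Each direction is scaled to an integral vector $f_a$, and $w_a=\|f_a\|_1$. Laps are joined by switches from fourth vertices to first vertices.

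A graph made of laps satisfies conditions (i) and (ii) of Subsection 7.1. A switch between laps has zero loss exactly when $x_3=0$.

**Proposition 7.5** *A perfect run that enters a lap with register value $u$ can complete it and enter the next lap if and only if $u'=\alpha u+\beta$ lies in $[0,1]$. The register then holds $u'$, and the other register is unchanged.*

**Proof:** The four moves must end on the walls $x_i=1$, $x_3=1$, $x_i=0$ and $x_3=0$, in this order. The trajectory is therefore
$$(1-u,0)\to(1,\sigma u)\to(u',1)\to(0,1-u')\to(1-u',0),$$
where $u'=1-\sigma'(1-\sigma u)=\alpha u+\beta$. It is a run in the square exactly when $\sigma u\le1$ and $u'\ge0$. The first condition is equivalent to $u'\le1$. ∎

**Proof of Theorem 7.2:** Take a Turing machine with alphabet $\{0,\dots,r-1\}$. Represent its tape by a left stack and a right stack, with the scanned symbol on top of the right one. Encode a stack $c_1c_2\cdots$ by $\sum_i2c_i(2r)^{-i}\in[0,1]$. The stack operations become
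$$\text{push }c:\ u\mapsto\frac{u+2c}{2r},\qquad\text{pop }c:\ u\mapsto2ru-2c,$$
and each is realized by a lap.

Consider an instruction that reads $c$ and writes $\tilde c$. If it moves right, represent it by a chain of two laps: pop $c$ on the right, then push $\tilde c$ on the left. If it moves left, use one chain for each symbol $\hat c$: pop $c$ on the right, push $\tilde c$ on the right, pop $\hat c$ on the left, and push $\hat c$ on the right. Join the end of each chain to the start of every chain for the next state. Call the resulting switching graph $G$.

We may assume that $G$ has a cycle of switches, since otherwise the machine is evidently not immortal. A strong component containing such a cycle contains whole laps on both registers. The four directions of a lap lie in the four open quadrants of their plane. So the loops of the component generate $R^3$ as a cone. Proposition 6.3 applies to each such component, and $G$ has depth two.

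Suppose the machine is immortal. By Proposition 7.5 there is an infinite perfect run. A tail of it lies in one strong component, and has mean reward 1 by (6). All slices of the cube are copies of $[0,1]^3$, so Proposition 6.3 gives $\tau\ge1$ for that component, and hence for $G$. Schedule (5) shows that $\tau=1$.

Conversely, suppose there is an infinite perfect run. Discard an initial segment so that it starts at the beginning of a chain, on the wall $x_3=0$. On each register, match pushes with later pops in the manner of parentheses.

We claim that matched operations use the same symbol and together restore the register. Suppose $c$ is pushed on the value $u$. By induction, the operations in between have no net effect. The matching pop of $\hat c$ then produces $u+2c-2\hat c$. Both this number and $u$ lie in $[0,1]$, so $\hat c=c$, as claimed.

The unmatched pops, in order, specify the initial contents of the stacks, which we pad with zeros if necessary. The run describes an infinite computation from this tape. Hence, if the machine is not immortal, there is no infinite perfect run, and $\tau<1$ by Proposition 7.3.

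Finally, replace the loop at each vertex $a$ by a cycle of $\|f_a\|_1$ signed coordinate steps of unit duration, and give the new vertices the signs $m_a$. The depth is still two, and (5) is still a schedule. Each traversal of the new cycle stays in the box spanned by its endpoints. So $T(N)$ changes only by $O(1)$, because of incomplete traversals at the ends of a path. The result is an instance of Problem 7.1 with $\tau=1$ if and only if the machine is immortal. ∎

## 8. Discussion

A *vector addition system with states* is a dependence graph whose walks are confined to the nonnegative orthant. Its *termination complexity* $\mathcal L(n)$ is the length of a longest walk that starts with all counters at most $n$. The rationality theorem of [3] for linear complexity has no analogue for general systems of quadratic complexity.

**Proposition 8.1** *There is a system with six counters for which $\mathcal L(n)\sim(2\pi^2/3-2)n^2$. For systems with eight counters and $\mathcal L(n)=\Theta(n^2)$, it is undecidable whether $\mathcal L(n)\sim4n^2$.*

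**Proof:** Given $G$ with unit durations and $\Omega=[0,1]^d$, replace each vector $f(e)$ by $(f(e),-f(e))$. Add a chain of $2d$ new states, each with one loop $(v,-v)$, where $v$ ranges over the signed coordinate vectors. Join the new states in order, and the last to every old state, by edges of vector zero.

The sum of the two counters in each pair is invariant, so the first $d$ counters stay in $[0,2n]^d$. The chain takes $O(n)$ steps, and from $(n,\dots,n)$ it can reach any lattice point of this cube. Hence $\mathcal L(n)=T(2n)+O(n)$. Apply Theorems 6.4 and 7.2. ∎

Theorems 4.2 and 7.2 are consistent: if $\tau<1$, a sufficiently accurate approximation reveals this, but the gap $1-\tau$ has no positive lower bound computable from $G$.

Several questions remain. We do not know whether the comparison of $\tau$ with a rational number is decidable on the three-dimensional cube. We have not tried to optimize the exponent $1/(2k+3)$ in the error term. Finally, our approximation procedure builds the graph on $N\Omega$ for a very large $N$, and the complexity of approximating $\tau$ is open.
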